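\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Iterated Prisoner's Dilemma on Connected Graphs:\\ the Limits of Rational Pavlov}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational Pavlov is a strategy for the Iterated Prisoner's Dilemma in which a player forgives mutual defection with probability $p$. Dyer and Mohanaraj showed that $n$ such players on a cycle reach cooperation in $O(n\log n)$ steps if $p\ge 0.870$, and exponentially slowly if $p$ is small. They asked what other graphs can achieve. We prove that on every connected graph, starting from all-defect, the expected time to cooperation is at least $(c/p)^n$, where $c$ is a small absolute constant. Thus one positive value of $p$ makes all connected graphs exponentially slow, whatever their degrees. For $p\le 1/2$ and bounded average degree, the bound is tight up to the value of $c$. In the other direction, for each $p\ge 0.870$, we construct connected graphs of arbitrarily large constant average degree which converge in $O(n\log n)$ steps, and of logarithmic average degree which converge in polynomial time. We show that logarithmic average degree cannot be exceeded for any $p$.
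\end{abstract}

\section{Introduction}
\subsection{Overview}

In the Iterated Prisoner's Dilemma (IPD), a \emph{Pavlov} player repeats an action which earned one of the two higher payoffs, and changes action otherwise. In particular, mutual defection is always followed by cooperation, and a persistent defector can exploit this. Dyer and Mohanaraj~\cite{DM} therefore proposed \emph{Rational Pavlov} (RP), in which each player cooperates after mutual defection only with probability $p$. A small $p$ protects the individual, but it may prevent the population from ever learning to cooperate in practice.

For $n$ players on a cycle, they proved that cooperation is reached in $O(n\log n)$ steps when $p\ge0.870$, and that it takes exponential time when $p$ is below some unspecified constant. They then asked whether the process can be analysed on other graphs, and whether graphs of average degree above $2$ can converge fast ``for any $p$''.

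The last question can mean \emph{for every} $p$ or \emph{for some} $p$, and we answer both versions for connected graphs. The answer to the first is no: the slow phase found on the cycle is present on all connected graphs, with a threshold that does not depend on the graph. This is our main result. The answer to the second is yes, and the largest average degree compatible with polynomial convergence has order $\log n$.

\subsection{Rational Pavlov on a graph}

The players are the vertices of a graph, and each is either a cooperator or a defector. At each step, a uniformly random edge is \emph{played}. Its two ends toss independent coins, each of which \emph{forgives} with probability $p$. Then:
\begin{enumerate}
\item if both are cooperators, nothing changes;
\item if exactly one is a defector, both become defectors;
\item if both are defectors, each one whose coin forgives becomes a cooperator.
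\end{enumerate}
The original Pavlov strategy is the case $p=1$. In \emph{Simplified Rational Pavlov} (SRP), also defined in~\cite{DM}, the two players share one coin.

Two features make a lower bound for all graphs difficult. Firstly, an extra edge gives defectors more chances to be removed, as well as more chances to spread. Hence we cannot discard edges and work on a spanning tree. Secondly, a vertex of degree $D$ plays about $D$ times between two plays of a given edge. However small $p$ is, a vertex of large enough degree will forgive many times in that period. So the usual comparison with oriented percolation, using time blocks of a fixed length, needs $p$ to decrease with the maximum degree.

\subsection{Previous work}

For $p=1$, Dyer \emph{et al.}~\cite{DGGIJ} proved convergence in $O(n\log n)$ steps on the cycle and exponential time on the complete graph. Mossel and Roch~\cite{MR} proved exponential lower bounds for caterpillars of large fixed degree and for graphs with large expansion. They also asked whether the line and its variants are the only graphs with fast convergence. For $p<1$, the closest work is~\cite{DM}. On the infinite line, RP belongs to a family of particle systems studied by Sudbury~\cite{Sud}, whose survival criterion applies when $p<1/\sqrt6$. We know of no earlier exponential lower bound for RP that covers all connected graphs.

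Bounds of this generality have been studied for the contact process. Above the critical rate of the line, its extinction time is exponential on connected graphs of bounded degree~\cite{MMVY}, and nearly exponential on all connected graphs~\cite{SV}. That process is monotone in the edge set, and its recovery rate does not grow with the degree.

Our main proof is a Peierls argument, and it borrows three ideas from percolation. Easo, Severo and Tassion~\cite{EST} count minimal cutsets by constructing a random cutset which takes each value with probability at least exponential in minus its size. Lemma~\ref{lem:count} follows this plan using spanning trees, and its greedy step is an electrical analogue of a chaining argument of theirs. The use of short cycles to show that a minimal cutset hangs together is due to Babson and Benjamini~\cite{BB} and Tim\'ar~\cite{Tim}. Finally, Hartarsky, Severo and Teixeira~\cite{HST} handle edges of small weight by charging a cutset for the connectivity of its two sides, and Lemma~\ref{lem:annealed} does the same. Their theorem concerns unoriented percolation under an isoperimetric hypothesis. We prove all the counting estimates that we need.

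Our construction uses a self-duality of the kind found by Sudbury and Lloyd~\cite{SL}. Our bound for dense graphs uses an exponential potential, as in~\cite{DGGIJ,MR}, with vertex weights in place of an expansion hypothesis.

\subsection{Preliminaries}

Throughout, $G=(V,E)$ is a finite simple connected graph on $n\ge2$ vertices, and $0<p\le1$. The degree of $v$ is $d_v$, and we write $u\sim v$ for adjacency. A state is identified with its set of defectors. We write $T_A$ for the number of steps needed to reach the all-cooperate state $\emptyset$ from the state $A$. So $T_V$ is the time from all-defect.

Call $p$ \emph{fast} if $\max_A\E[T_A]=O(n\log n)$ on the $n$-cycle. Theorem~1 of~\cite{DM} says that, for $p\ge0.870$, there is an $\omega>0$ such that $\Pr\bigl(T_A>\omega^{-1}n\log(n/\varepsilon)\bigr)\le\varepsilon$ on the cycle, for every $A$ and $\varepsilon>0$. Hence every $p\ge0.870$ is fast. We use nothing else from~\cite{DM}. Our results are as follows.

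\begin{theorem}\label{thm:slow}
There is an absolute constant $C$ such that, for RP with any parameter $p$ on any connected graph with $n$ vertices, any initial state $A$ and any integer $t\ge1$,
\[
\Pr(T_A\le t)\ \le\ t\,C^n p^{|A|}.
\]
In particular, $\E[T_V]\ge\frac12(Cp)^{-n}$, and if $p\le 1/(4C)$ then $T_V>2^n$ with probability at least $1-2^{-n}$. Conversely, if $p\le1/2$ and the average degree is $d$, then $\E[T_A]\le 3n(4ed)^{3n}p^{-n}$.
\end{theorem}

So, for $p\le1/2$, all connected graphs of bounded average degree have $\log\E[T_V]=n\log(1/p)+O(n)$, uniformly in $p$. Connectivity is needed, since a perfect matching converges in $O(n\log n)$ steps for each fixed $p$. Our value of $C$ is very large, and the theorem gives no useful numerical range of $p$ for the cycle itself.

\begin{theorem}\label{thm:fast}
Let $p$ be fast, for example $p\ge0.870$. There is a constant $C_p$ such that, for all $d\ge2$ and $n\ge C_pd$, some connected graph with $n$ vertices and average degree at least $d$ satisfies
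\[
\max_A\E[T_A]\ \le\ e^{C_pd}\,n\log n.
\]
\end{theorem}

\begin{theorem}\label{thm:dense}
There is an absolute constant $C'$ such that, for every $p$, every connected graph with $n$ vertices and average degree $d$, and every integer $t\ge1$,
\[
\Pr(T_V\le t)\ \le\ C'\,(1+t/n)\,e^{-d/1440}.
\]
\end{theorem}

Thus, for a fixed fast $p$, there are connected graphs with average degree at least $d(n)$ and polynomial convergence time if and only if $d(n)=O(\log n)$.

Sections~\ref{s:slow}, \ref{s:fast} and~\ref{s:dense} prove the three theorems in turn, and can be read independently. Section~\ref{s:conc} lists some open problems.

\section{Slow convergence on every connected graph}\label{s:slow}

If all defectors disappear, then some surface in space and time must block the spread of defection. We show that each surface is unlikely to do so, and then sum over surfaces. To make the estimates independent of the degrees, we give each vertex its own time scale, and we count surfaces using electrical resistance in place of distance.

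We use standard facts about networks, for which see~\cite{LP}. A \emph{network} is a finite multigraph with positive conductances on its edges. The \emph{energy} of a function $f$ is the sum over edges $xy$ of the conductance times $(f(x)-f(y))^2$. The effective \emph{resistance} between $x$ and $y$ is the maximum of $(f(x)-f(y))^2$ over functions of energy at most $1$. It satisfies the triangle inequality, and it cannot increase when edges are added or nodes are identified.

\subsection{Problem formulation}

Fix $G$, $A$ and $t$. Let $\lambda\ge1$ be an absolute constant, to be chosen later. Until the proof of Theorem~\ref{thm:slow}, we assume that
\begin{equation}\label{e:q}
q:=16\lambda p\ \le\ e^{-4\lambda}.
\end{equation}

We pass to continuous time. Each \emph{ordered} pair $(u,v)$ of adjacent vertices plays at the times of an independent Poisson process of rate $\lambda/(1-p)^2$. So each edge plays at a rate $L$ with $2\le L\le8\lambda$. A play of $(u,v)$ in which neither coin forgives is an \emph{arrow} from $u$ to $v$. The arrows form Poisson processes of rate $\lambda$, independent of the other plays. We need only two properties of the rule:
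\begin{itemize}
\item a defector remains a defector until its own coin forgives;
\item if $u$ is a defector at an arrow from $u$ to $v$, then $v$ is a defector just afterwards.
\end{itemize}
Let $X_t$ be the state at time $t$. The number of plays in $[0,t]$ is Poisson with mean at least $2t$, so it is at least $t$ with probability at least $1/2$. It is independent of the sequence of edges and coins. Hence
\begin{equation}\label{e:time}
\Pr(T_A\le t)\ \le\ 2\Pr(X_t=\emptyset).
\end{equation}

\medskip\noindent\textbf{The network.}
For each vertex $v$, divide $[0,t]$ into $td_v$ closed intervals of length $1/d_v$, called the \emph{cells} of $v$. We call $v$ their \emph{owner}, and write $I_x$ for the interval of the cell $x$. Almost surely, no play occurs at the endpoint of a cell. The nodes of the network $\N$ are the cells, a source $s$ with $I_s=\{0\}$, and a sink $z$ with $I_z=\{t\}$. Their number is
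\[
M=2|E|t+2\le n^2t.
\]
There are two kinds of edge.
\begin{itemize}
\item The \emph{wire} of $v$ is the path from $s$ through the cells of $v$, in order, to $z$. Its edges have conductance $1$. The node following the cell $x$ on its wire is denoted by $x^+$.
\item If the cells $x$ and $y$ have adjacent owners and $I_x\cap I_y$ has positive length, they are joined by a \emph{cross edge}. Its conductance $c(x,y)$ is that length.
\end{itemize}
The cross edges at any cell have total conductance exactly $1$.

An arrow from $u$ to $v$ has \emph{type} $(x,y)$ if it occurs during the cell $x$ of $u$ and the cell $y$ of $v$. Its \emph{link} is a new undirected edge joining $x$ to $y^+$. For a set $\omega$ of arrows, let $H(\omega)$ be the multigraph formed by all the wires and the links of $\omega$.

A \emph{bond} of a connected graph is a partition of its nodes into two nonempty sets, each of which induces a connected subgraph. A \emph{cut} is a set $S$ of nodes of $\N$ with $s\in S$ and $z\notin S$. We call it a bond of $H(\omega)$ if it forms one with its complement. Let $m(S)$ be the number of wire edges with exactly one end in $S$, and let $\beta(S)$ be the total conductance of the cross edges with exactly one end in $S$. Put
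\[
b(S)=m(S)+\beta(S).
\]

\medskip\noindent\textbf{Barriers.}
A cell is \emph{marked} if its owner's coin forgives in some play during the cell, or if it is the first cell of a vertex outside $A$. A cut $S$ is a \emph{barrier} if:
\begin{enumerate}
\item[(a)] whenever a wire steps forward from $x\in S$ to a node outside $S$, the node $x$ is a marked cell;
\item[(b)] for every arrow of type $(x,y)$ with $x\in S$ and $y^+\notin S$, at least one of $x,y$ is marked.
\end{enumerate}

\begin{lemma}\label{lem:barrier}
Let $\omega$ be the set of arrows in $[0,t]$. If $X_t=\emptyset$, then some barrier is a bond of $H(\omega)$.
\end{lemma}

\begin{proof}
Call a node \emph{free} if it is $z$, or if it is an unmarked cell whose owner is a cooperator at some time in it. Neither $s$ nor the first cell of any wire is free. Moreover,
\begin{equation}\label{e:free}
\text{if the owner of a cell $y$ is a defector at the end of $I_y$, then $y^+$ is not free.}
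\end{equation}
Indeed, $y^+\ne z$ because $X_t=\emptyset$, and if $y^+$ is unmarked then its owner remains a defector throughout it.

Let $W_0$ be the set of nodes joined to $z$ by a path of free nodes in $H=H(\omega)$. Let $S$ be the component of $s$ in $H-W_0$. Every other component of $H-W_0$ is adjacent to the connected set $W_0$, so $S$ is a bond. If an edge of $H$ has exactly one end in $S$, then its other end lies in $W_0$. So that other end is free, and the end in $S$ is not.

In~(a), we therefore have $x\ne s$. If $x$ were unmarked, its owner would be a defector throughout $I_x$, contradicting~\eqref{e:free}. In~(b), the link shows that $y^+$ is free and $x$ is not. If $x$ is unmarked, its owner is a defector at the arrow, so the owner of $y$ is a defector just after it. If $y$ is also unmarked, this again contradicts~\eqref{e:free}.
\end{proof}

\begin{lemma}\label{lem:prob}
Every cut $S$ satisfies
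\[
\Pr(S\text{ is a barrier})\ \le\ q^{|A|}\,e^{4\lambda n}\,e^{-\lambda b(S)/2}.
\]
\end{lemma}

\begin{proof}
Let $F_0$ be the set of first cells of the vertices outside $A$. We first show that any set $F$ of cells disjoint from $F_0$ satisfies
\begin{equation}\label{e:marks}
\Pr(\text{all cells of $F$ are marked})\le q^{|F|}.
\end{equation}
If all are marked, choose for each of them a play which marks it. A play is chosen at most twice, and the pairs of cells which share a play form a matching of cross edges. The expected number of plays marking $x$ is $Lp$, and the expected number marking both $x$ and $y$ is $Lp^2c(x,y)$. For tuples of distinct points of a Poisson process, these expectations multiply. Summing over matchings bounds the probability by
\[
(Lp)^{|F|}\prod_{\{x,y\}\subseteq F}\Bigl(1+\frac{c(x,y)}{L}\Bigr)\ \le\ (Lp)^{|F|}e^{|F|/2}\ \le\ q^{|F|},
\]
where the product is over cross edges. This proves~\eqref{e:marks}.

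Now suppose that the wires, followed forwards, leave $S$ a total of $f$ times. Each wire leaves $S$ once more than it enters. So there are $f-n\ge0$ entries, and $m(S)=2f-n$. We may assume that all exits are from cells, since otherwise~(a) fails. Let $F$ be the set of these $f$ cells.

Consider the cross edges $xy$ with $x\in S$, $y\notin S$ and $y^+\notin S$, and let $\Gamma$ be their total conductance. There are $f-n$ cells with $y\notin S$ and $y^+\in S$, so
\[
\Gamma\ \ge\ \beta(S)-(f-n)\ \ge\ b(S)-3f.
\]
For any cell $x$, on either side, let $\gamma_x$ be the part of $\Gamma$ due to edges at $x$. Then $\gamma_x\le1$ and $\sum_x\gamma_x=2\Gamma$. The arrows are independent of the marks. So, given the marks, (b) has probability at most
\[
\exp\Bigl(-\lambda\Gamma+\lambda\sum_{x\text{ marked}}\gamma_x\Bigr).
\]
The cells of $F\cup F_0$ contribute at most $2f$ to this sum. Any other cell contributes a factor of at most $1+e^\lambda\gamma_x\mathbf 1_{\{x\text{ marked}\}}$, by convexity. Condition~(a) requires all of $F\setminus F_0$ to be marked. Expanding the product and applying~\eqref{e:marks} to each term, we find that
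\[
\Pr(S\text{ is a barrier})\ \le\ q^{|F\setminus F_0|}\,e^{2\lambda f-\lambda\Gamma}\prod_x(1+qe^\lambda\gamma_x)
\ \le\ q^{f-n+|A|}\,e^{2\lambda f-(\lambda-2qe^\lambda)\Gamma}.
\]
By~\eqref{e:q}, $2qe^\lambda\le\lambda/2$, so the right side is at most $q^{f-n+|A|}e^{4\lambda f-\lambda b(S)/2}$. Finally, $q^{f-n}e^{4\lambda f}\le e^{4\lambda n}$, again by~\eqref{e:q}.
\end{proof}

\subsection{Counting bonds}

The next lemma concerns an arbitrary network. It makes no assumption about degrees or about the lengths of cycles.

\begin{lemma}\label{lem:count}
Consider a network with $M$ nodes, and a connected spanning subgraph $H$ whose edges have conductance at least $1$. Let $R\ge1$, and call a path or cycle of $H$ \emph{small} if any two of its nodes are at resistance at most $R$ in the whole network. Suppose that
\begin{enumerate}
\item[\emph{(i)}] the small cycles span the cycle space of $H$ modulo $2$;
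\item[\emph{(ii)}] the ends of each edge of the network are joined by a small path of $H$.
\end{enumerate}
Then, writing $b(S,W)$ for the total conductance between $S$ and $W$ in the network,
\[
\sum_{\text{bonds }\{S,W\}\text{ of }H}e^{-28R\,b(S,W)}\ \le\ M.
\]
\end{lemma}

\begin{proof}
The weight of a tree is the product of its conductances. Let $\tau$ be the total weight of the spanning trees of the network, and let $\tau(S)$ be the same quantity for the subnetwork induced by $S$. We will show that every bond, with $b=b(S,W)$, satisfies
\begin{equation}\label{e:trees}
\tau\ \le\ e^{28Rb}\;b\,\tau(S)\tau(W).
\end{equation}
Here $b\,\tau(S)\tau(W)$ is the total weight of the spanning trees with exactly one edge between $S$ and $W$. Each spanning tree has this property for $M-1$ partitions. So~\eqref{e:trees} implies the lemma.

Fix a bond. For $x\in S$, let $\nu(x)$ be the total conductance from $x$ to $W$, so that $\sum_x\nu(x)=b$. Let $\Delta$ be the Laplacian of the subnetwork induced by $S$, and let $\Theta=\Delta+\diag(\nu)$. Thus $\Theta$ is the $S\times S$ block of the Laplacian of the whole network. For nonempty $Z\subseteq S$, a subscript $Z$ means that the rows and columns in $Z$ are deleted. For $x\in S\setminus Z$, put
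\[
r_Z(x)=\Delta_Z^{-1}(x,x),\qquad \rho_Z(x)=\Theta_Z^{-1}(x,x),
\]
and let both be $0$ on $Z$. The first is the resistance from $x$ to $Z$ within $S$. The second is the resistance from $x$ to $Z\cup W$ in the whole network. Let $g_Z$ be the function which is $1$ on $Z$, $0$ on $W$, and harmonic elsewhere.

\medskip\noindent\textbf{Comparing the two resistances.}
We have $\Delta_Z^{-1}=\Theta_Z^{-1}+\Theta_Z^{-1}\diag(\nu)\Delta_Z^{-1}$, and all these matrices have nonnegative entries. Also $\Theta_Z^{-1}\nu=1-g_Z$ on $S\setminus Z$, and $\Delta_Z^{-1}(y,x)\le\Delta_Z^{-1}(x,x)$ by the maximum principle. Hence $r_Z(x)\le\rho_Z(x)+(1-g_Z(x))r_Z(x)$, that is,
\[
g_Z(x)\,r_Z(x)\le\rho_Z(x).
\]
Call $x\in S$ \emph{near} if it is at resistance at most $R$ from some node of $W$. Call it \emph{high} if it is near and $g_Z(x)\ge1/2$. A near node has $\rho_Z(x)\le R$, so
\begin{equation}\label{e:high}
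r_Z(x)\le2R\quad\text{for every high node }x.
\end{equation}

\medskip\noindent\textbf{Choosing $Z$.}
Call an edge of $H$ between $S$ and $W$ a \emph{boundary edge}. Its end in $S$ is near. Start with $Z=\{x_0\}$, where $x_0\in S$ is an end of a boundary edge. While some near node $x$ is not high, but is adjacent in $H$ to a high node, replace $Z$ by $Z'=Z\cup\{x\}$.

At such a step, $r_Z(x)\le2R+1\le3R$ by~\eqref{e:high}. By Cramer's rule,
\begin{equation}\label{e:cramer}
\frac{\det\Theta_Z}{\det\Delta_Z}=\frac{r_Z(x)}{\rho_Z(x)}\cdot\frac{\det\Theta_{Z'}}{\det\Delta_{Z'}}
\ \le\ e^{3R/\rho_Z(x)}\,\frac{\det\Theta_{Z'}}{\det\Delta_{Z'}}.
\end{equation}
Further, $g_{Z'}=g_Z+(1-g_Z(x))h$, where $h$ is $1$ at $x$, $0$ on $Z\cup W$, and harmonic elsewhere. The function $h$ has energy $1/\rho_Z(x)$, and it is orthogonal to $g_Z$ in the energy form. So the step raises the energy of $g_Z$ by at least $1/(4\rho_Z(x))$. This energy never exceeds $b$, the energy of the indicator of $S$. Hence the factors $e^{3R/\rho_Z(x)}$, over all steps, have product at most $e^{12Rb}$.

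\medskip\noindent\textbf{The whole boundary is high.}
Now let $Z$ be the final set. On a path of $H$ consisting of near nodes of $S$, either all nodes are high or none is. Let $\Pi$ be the set of boundary edges whose end in $S$ is high. It is nonempty, because $x_0$ is high.

If a small cycle meets $W$, all its nodes in $S$ are near. Its boundary edges are paired by its maximal arcs in $S$, and two paired edges are both in $\Pi$ or both outside it. So $\Pi$ meets every small cycle in an even number of edges. By~(i), the same is true for every cycle, and therefore $\Pi$ is the set of edges of $H$ leaving some set of nodes. Since $S$ and $W$ are connected in $H-\Pi$, that set is $S$ or $W$. So $\Pi$ contains every boundary edge.

If $\nu(x)>0$, then~(ii) gives a small path from $x$ to $W$. Following it to its first boundary edge shows that $x$ is high. So~\eqref{e:high} gives
\[
\frac{\det\Theta_Z}{\det\Delta_Z}=\det\bigl(I+\Delta_Z^{-1}\diag(\nu)\bigr)\le\exp\Bigl(\sum_x\nu(x)r_Z(x)\Bigr)\le e^{2Rb},
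\]
where we used that $\Delta_Z^{-1}\diag(\nu)$ has nonnegative eigenvalues. With~\eqref{e:cramer} and the matrix-tree theorem, this yields $\det\Theta_{\{x_0\}}\le e^{14Rb}\tau(S)$.

\medskip\noindent\textbf{Combining the two sides.}
Let $\Theta'$ be the $W\times W$ block of the Laplacian. By symmetry, $\det\Theta'_{\{y_0\}}\le e^{14Rb}\tau(W)$ for some $y_0\in W$. The ratio $\det\Theta'/\det\Theta'_{\{y_0\}}$ is the effective conductance from $y_0$ to $S$, which is at most $b$. Fischer's inequality~\cite{HJ} says that the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Applied to the Laplacian with $x_0$ deleted, it gives $\tau\le\det\Theta_{\{x_0\}}\det\Theta'$. This proves~\eqref{e:trees}.
\end{proof}

\subsection{The analysis}

We return to $\N$. Given an edge $uv$ of $G$ and a closed time interval $J$ of length $2$, the corresponding \emph{patch} is the set of nodes $x$ on the wires of $u$ and $v$ for which $I_x$ meets $J$. A patch may contain arbitrarily many nodes, but its resistances are bounded. This is where we use the fact that $G$ is simple.

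\begin{lemma}\label{lem:patch}
Any two nodes of a patch are at resistance at most $R:=115^2$ in $\N$.
\end{lemma}

\begin{proof}
Let $f$ have energy at most $1$. Fix a window $[j-1,j]$, where $j\in\{1,\dots,t\}$. Let $o_v$ be the difference between the largest and smallest values of $f$ on the $d_v$ cells of $v$ in this window. We claim that
\begin{equation}\label{e:osc}
\sum_v\frac{o_v^2}{d_v}\le1,\qquad \sum_v\frac1{d_v}\sum_{u\sim v,\ o_u<o_v}(o_v-o_u)^2\le2.
\end{equation}
The first inequality is Cauchy--Schwarz along the wires. For the second, let $u\sim v$ with $o_u<o_v$, and let $x\ne x'$ be cells of $v$ attaining the two extreme values. Let $\delta$ be the least value of $|f(x)-f(y)|$ over the cross edges from $x$ to cells $y$ of $u$, and define $\delta'$ likewise for $x'$. Then $o_v-o_u\le\delta+\delta'$. Each of these two sets of cross edges has total conductance $1/d_v$. So together they carry energy at least $(\delta^2+\delta'^2)/d_v\ge(o_v-o_u)^2/(2d_v)$. Summing over the edges of $G$ proves~\eqref{e:osc}.

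Order the vertices so that $o_1\ge\dots\ge o_n$, and let $k\le n$. If at least half of the first $k$ vertices have degree at most $4k$, the first inequality gives $o_k\le\sqrt8$. Otherwise $n>4k$, and more than half of the first $k$ vertices have at least half their neighbours outside the first $2k$. The second inequality then gives $o_k-o_{2k}\le\sqrt{8/k}$. Apply this with $k=1,2,4,\dots$ until the first case occurs, as it must. We obtain
\[
o_1\ \le\ \sqrt8+\sqrt8\sum_{i\ge0}2^{-i/2}\ <\ 13.
\]

The interval $J$ meets at most four windows, and $f$ changes by at most $1$ across a wire edge. So, on one wire, $f$ varies by at most $4\cdot13+5=57$ over these windows together with $s$ or $z$, if they are in the patch. In any one window, the cross edges between the wires of $u$ and $v$ have total conductance $1$. So $f$ changes by at most $1$ across one of them. Hence $f$ varies by at most $57+1+57=115$ on the patch.
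\end{proof}

Let $\pi_\lambda(S)$ be the probability that the cut $S$ is a bond of $H(\omega)$, when $\omega$ consists of Poisson arrows of rate $\lambda$ for each ordered pair of adjacent vertices.

\begin{lemma}\label{lem:annealed}
For every $\lambda\ge1$,
\[
\sum_{\text{cuts }S}\pi_\lambda(S)\,\bigl(\lambda e^{140R}\bigr)^{-b(S)}\ \le\ M.
\]
\end{lemma}

\begin{proof}
Deleting $m(S)$ edges from the union of the wires leaves at most $m(S)+1$ components. So, if $S$ is a bond of $H(\omega)$, then at most $m(S)$ of the arrows suffice to make it one. Keeping each arrow independently with probability $1/\lambda$ shows that $\pi_1(S)\ge\lambda^{-b(S)}\pi_\lambda(S)$. It is therefore enough to treat $\lambda=1$.

Let $\omega$ have rate $1$, and let $\theta$ be uniform on $(0,1)$ and independent of $\omega$. Let $\omega'$ contain arrows at the times $\theta,\theta+1,\dots,\theta+t-1$ for every ordered pair of adjacent vertices. Add all links of $\omega\cup\omega'$ to $\N$, with conductance $1$, and put $H=H(\omega\cup\omega')$. By Lemma~\ref{lem:patch}, any path or cycle within a patch is small. We check the hypotheses of Lemma~\ref{lem:count}.

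Fix an edge $uv$ of $G$. List the links of its arrows, in both directions, as $\ell_1,\dots,\ell_k$ in order of time. Each has one end on the wire of $u$ and the other on the wire of $v$. Regard $s$ and $z$ as links $\ell_0$ and $\ell_{k+1}$ of length zero, at times $0$ and $t$. Consecutive times differ by at most $1$, and both ends of a link at time $\sigma$ have intervals meeting $[\sigma,\sigma+1]$. Hence $\ell_i$, $\ell_{i+1}$ and the two wire segments between their ends form a closed walk $C_i$ within a patch. Modulo $2$, it is a sum of small cycles.

The sum $C_0+\dots+C_{i-1}$ contains $\ell_i$ and no other link. So, by adding small cycles, we can remove all links from any element of the cycle space. What remains is a union of an even number of whole wires. But $C_0+\dots+C_k$ is the union of the wires of $u$ and $v$. Since $G$ is connected, these pairs generate all even unions of wires. This proves~(i). Condition~(ii) is trivial for the edges of $H$. The ends of a cross edge are joined, within a patch, through a link whose time is within $1$ of a time common to both cells. This proves~(ii).

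Let $\xi(S)$ be the number of links of $\omega\cup\omega'$ with exactly one end in $S$. A bond of $H(\omega)$ is also a bond of $H$. So Lemma~\ref{lem:count} gives
\begin{equation}\label{e:quenched}
\sum_{\text{cuts }S}\mathbf 1_{\{S\text{ is a bond of }H(\omega)\}}\;e^{-28R(b(S)+\xi(S))}\ \le\ M.
\end{equation}
Each of $\omega$ and $\omega'$ has, on average, $c(x,y)$ arrows of type $(x,y)$. If $S$ separates $x$ from $y^+$, then it separates $x$ from $y$ or $y$ from $y^+$. Therefore $\E[\xi(S)]\le2(2\beta(S)+m(S))\le4b(S)$. The indicator in~\eqref{e:quenched} depends only on the arrows of $\omega$ whose links do not cross the cut, so it is independent of $\xi(S)$. Taking expectations and using Jensen's inequality gives $\sum_S\pi_1(S)e^{-140Rb(S)}\le M$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:slow}: }
Choose $\lambda\ge1$ with $e^{\lambda/2}\ge\lambda e^{140R}$, and put $C=64\lambda e^{4\lambda}$. If~\eqref{e:q} fails, then $Cp>1$ and the first assertion is trivial. So assume~\eqref{e:q}.

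Whether $S$ is a barrier depends only on the marks and on the arrows whose links cross the cut. Whether it is a bond depends only on the other arrows. The two events are therefore independent. By Lemmas~\ref{lem:barrier}, \ref{lem:prob} and~\ref{lem:annealed},
\[
\Pr(X_t=\emptyset)\ \le\ q^{|A|}e^{4\lambda n}\sum_{\text{cuts }S}\pi_\lambda(S)e^{-\lambda b(S)/2}\ \le\ n^2t\,q^{|A|}e^{4\lambda n}.
\]
Since $2n^2\le4^n$, inequality~\eqref{e:time} gives $\Pr(T_A\le t)\le tC^np^{|A|}$. The two consequences follow by summing $\Pr(T_V>t)\ge1-t(Cp)^n$ over $0\le t\le(Cp)^{-n}$, and by taking $t=2^n$.

For the converse, take a minimal set of edges covering $V$. It is a spanning forest of stars with $m$ edges, where $n/2\le m\le n$. Suppose that the next $3m$ steps form three passes through these edges, each in any order. This has probability $(m!/|E|^m)^3\ge(ed)^{-3n}$. Suppose also that each player's coin forgives in its last play of the third pass, and in no other. Given the edges, this has probability at least $p^n2^{-6n}$, as $p\le1/2$.

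If a star contains a defector, then its centre is a defector after the first pass, and all its vertices are defectors after the second. The third pass makes them all cooperators. So, from any state, absorption occurs within $3n$ steps with probability at least $(4ed)^{-3n}p^n$. The bound on $\E[T_A]$ follows.
\hfill$\square$

\medskip
\begin{remark}
For SRP, the same proof gives $\Pr(T_A\le t)\le tC^np^{|A|/2}$. Ordered pairs now play at rate $\lambda/(1-p)$. The expected number of plays marking both $x$ and $y$ becomes $Lp\,c(x,y)$, so~\eqref{e:marks} holds with $q=16\lambda\sqrt p$. Nothing else changes.
\end{remark}

\section{Fast convergence with large average degree}\label{s:fast}

Our graphs are cycles with cliques attached at wide intervals. A clique of size $k$ holds defectors for time $e^{O(k)}$, whereas crossing a path of length $Bk$ takes time $e^{\Omega(Bk)}$. For a large constant $B$, defection therefore dies out before it can move between cliques, although the average degree has order $k$.

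In this section and the next, each edge plays at rate $1$ in continuous time. We write $X^A_t$ for the process started from $A$, and $X^v_t$ when $A=\{v\}$. Note that $\E[T_A]$ is $|E|$ times the expected absorption time.

\subsection{Reduction to a single defector}

Let $\mu(t)=\max_v\E|X^v_t|$. The process is not monotone, but duality supplies a substitute.

\begin{lemma}\label{lem:dual}
On any finite graph,
\[
\Pr(v\in X^A_t)\ \le\ \Pr(A\cap X^v_t\ne\emptyset)\ \le\ \sum_{a\in A}\Pr(v\in X^a_t).
\]
Consequently, $\E|X^A_{it}|\le|A|\,\mu(t)^i$ for every integer $i\ge0$.
\end{lemma}

\begin{proof}
Let $\Psi(A,B)=(-p)^{|A\cap B|}$, and let $P_e$ be the transition matrix for a play of the edge $e$. Then
\[
(P_e\Psi)(A,B)=(-p)^{|(A\cap B)\setminus e|}\,(-p)^{|A\cap e|\,|B\cap e|}.
\]
This is immediate if $|A\cap e|\le1$. If $|A\cap e|=2$, each vertex of $B\cap e$ contributes the factor $p+(1-p)(-p)=p^2$. So $P_e\Psi$ is symmetric, and the generator $Q=\sum_e(P_e-I)$ satisfies $Q\Psi=\Psi Q^{\mathsf T}$. Exponentiating gives $\E\,(-p)^{|X^A_t\cap B|}=\E\,(-p)^{|A\cap X^B_t|}$.

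Take $B=\{v\}$. Since $(-p)^j\ge-p$, we obtain
\[
1-(1+p)\Pr(v\in X^A_t)\ \ge\ 1-(1+p)\Pr(A\cap X^v_t\ne\emptyset),
\]
with equality when $|A|=1$. This proves the first inequality. The case of equality and a union bound prove the second. Summing over $v$ gives $\E|X^A_t|\le|A|\mu(t)$, and the Markov property completes the proof.
\end{proof}

Let $Y_t$ be the process on the infinite line, started from a single defector at $0$. The number of vertices which have been defectors by time $t$ is dominated by $1+\mathrm{Po}(2t)$, where $\mathrm{Po}$ denotes a Poisson variable. The same holds on a cycle. Taking a limit of long cycles in Lemma~\ref{lem:dual} therefore gives $\E|Y_{it}|\le(\E|Y_t|)^i$.

\begin{lemma}\label{lem:line}
If $p$ is fast, there are constants $K,\kappa>0$ such that, for all $t,r\ge0$,
\[
\Pr(Y_t\ne\emptyset)\le Ke^{-\kappa t},\qquad\Pr(Y\text{ ever reaches distance $r$ from }0)\le Ke^{-\kappa r}.
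\]
\end{lemma}

\begin{proof}
Let $t$ be large. On the cycle of length $\lceil t^2\rceil$, the expected absorption time from any state is $O(\log t)$. By repeated use of Markov's inequality, survival to time $t$ has probability $e^{-\Omega(t/\log t)}$. The process from one defector on this cycle can be coupled to agree with $Y$ up to time $t$, except with probability at most $\Pr(\mathrm{Po}(2t)\ge t^2/3)\le e^{-t}$. By Cauchy--Schwarz, $\E|Y_t|\to0$. So $\E|Y_{t_0}|\le1/2$ for some $t_0$, and $\Pr(Y_{it_0}\ne\emptyset)\le2^{-i}$. This gives the first bound. The second probability is at most $\Pr(Y_{r/10}\ne\emptyset)+\Pr(\mathrm{Po}(r/5)\ge r)$, which also decays exponentially.
\end{proof}

\subsection{The construction}

Fix a fast $p$. Let $D=1+\log(4e/p^2)$, and let $B$ be a multiple of $8$ with $\kappa B/8\ge11D$. Below, $k$ is an integer which is sufficiently large in terms of $p$.

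Given $n\ge2(B+1)k$, put $j=\lfloor n/((B+1)k)\rfloor$. Take a cycle of length $n-j(k-1)\ge jBk$, and choose $j$ \emph{hubs} on it, at distance at least $Bk$ from each other. Make each hub part of a clique of size $k$ by adding $k-1$ new vertices. The resulting graph is connected, has $n$ vertices and at most $nk$ edges, and has average degree at least
\begin{equation}\label{e:avg}
\frac{jk(k-1)}{n}\ \ge\ \frac{k-1}{2(B+1)}.
\end{equation}

Let $v$ be a cycle vertex at distance at least $r\ge1$ from every hub. Then $X^v$ behaves like $Y$ until it reaches distance $r$ from $v$. So Lemmas~\ref{lem:dual} and~\ref{lem:line} give
\begin{align}
\Pr(v\in X^A_t)&\le K(e^{-\kappa r}+e^{-\kappa t})&&\text{for every }A,\label{e:E1}\\
\Pr(v\in X^A_t)&\le Ke^{-\kappa r}&&\text{if $v$ is at distance at least $r$ from }A.\label{e:E2}
\end{align}

Fix a vertex $a$. If it is within distance $Bk/4$ of a hub, let $v_-$ and $v_+$ be the two cycle vertices at distance $Bk/2$ from that hub. Otherwise, let them be the two cycle vertices at distance $Bk/8$ from $a$. In both cases, $v_-$ and $v_+$ are at distance at least $Bk/8$ from $a$ and from all hubs. Let $U$ be the component containing $a$ when $v_-$ and $v_+$ are deleted. It has at most $Bk$ cycle vertices and at most one hub, and it is at distance at least $Bk/8$ from all other hubs. We say that the process \emph{escapes} when $v_-$ or $v_+$ becomes a defector.

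\begin{lemma}\label{lem:kill}
From any state contained in $U$, the process is absorbed or escapes within time $3k$ with probability at least $e^{-Dk}$.
\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt k\,\rceil$. By~\eqref{e:E1}, with probability at least $1-2BkKe^{-\kappa r}\ge1/2$, no cycle vertex of $U$ at distance $r$ or more from the hubs is a defector at time $r$. Assume this, and that the process has not escaped. If $U$ has no hub, we are done. Otherwise, all defectors lie in its clique or in the path $P$ of $2r+1$ cycle vertices centred on its hub.

Call an edge \emph{active} if at least one end is a defector. Other plays have no effect, so we prescribe only the next active plays. While the clique has $i\ge2$ defectors, we require a play between two of them in which both forgive. There are at most $i(k-1)+2r+2\le2ik$ active edges, so this has probability at least $p^2(i-1)/(4k)$. The whole stage succeeds with probability at least
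\[
\prod_{i=2}^k\frac{p^2(i-1)}{4k}\ \ge\ \Bigl(\frac{p^2}{4e}\Bigr)^k.
\]

The defectors now lie in a tree formed by $P$ and at most one clique edge. At most two plays of an edge, with suitable coins, make both its ends cooperators. We do this to the edge at a leaf, delete the leaf from the tree, and repeat. This takes at most $4r+2$ active plays, and at most $3k$ edges are active at any time. So the second stage succeeds with probability at least $(p^2/(3k))^{4r+2}=e^{-o(k)}$.

We have prescribed at most $k$ plays. Given that they occur, each waiting time has mean at most $1$, so they finish within time $2k$ with probability at least $1/2$. Multiplying these bounds proves the lemma for large $k$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fast}: }
Put $t_1=e^{2Dk}$, and start from the single defector $a$. Once $v_\pm$ is a defector, it remains one for a unit of time with probability at least $e^{-2}$. Integrating~\eqref{e:E2} over $[0,t_1+1]$, we see that escape by time $t_1$ has probability at most $2e^2(t_1+1)Ke^{-11Dk}$. By Lemma~\ref{lem:kill}, for large $k$,
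\[
\Pr(X^a_{t_1}\ne\emptyset)\ \le\ (1-e^{-Dk})^{\lfloor t_1/(3k)\rfloor}+2e^2(t_1+1)Ke^{-11Dk}\ \le\ t_1^{-4}.
\]
Defection advances along the cycle at rate at most $1$ in each direction, so $|X^a_{t_1}|$ is dominated by $k(1+\mathrm{Po}(2t_1))$. Cauchy--Schwarz now gives $\E|X^a_{t_1}|\le4kt_1\cdot t_1^{-2}\le1/2$.

Since $a$ was arbitrary, $\mu(t_1)\le1/2$. By Lemma~\ref{lem:dual}, $\Pr(X^A_{it_1}\ne\emptyset)\le n2^{-i}$ for every $A$. Hence
\[
\E[T_A]\ \le\ nk\,e^{2Dk}(\log_2n+3).
\]
Take $k=\lceil C_1d\,\rceil$, where $C_1$ is sufficiently large in terms of $p$. Then all the estimates above hold, and~\eqref{e:avg} is at least $d$. The theorem follows.
\hfill$\square$

\section{Slow convergence on dense graphs}\label{s:dense}

A graph of large average degree has a subgraph of large minimum degree. This alone does not give Theorem~\ref{thm:dense}, because defectors outside the subgraph can remove those inside it. We find weights for which the gains exceed these losses. For $w:V\to\{0,1,2\}$, let $n_i(v)$ be the number of neighbours of $v$ with weight $i$, and put
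\[
\sigma_v=2n_2(v)+n_1(v)-w_v\,n_0(v).
\]

\begin{lemma}\label{lem:weights}
If $G$ has average degree $d$, there is a nonzero $w$ such that $\sigma_v\ge(d+d_v)/6$ whenever $w_v>0$.
\end{lemma}

\begin{proof}
Start with all weights equal to $2$. While some vertex of positive weight violates the inequality, lower its weight by $1$. Give an edge the score $1$, $-2$ or $-1$ if its ends have weights $(2,2)$, $(2,0)$ or $(1,0)$ respectively, and the score $0$ otherwise.

Lowering $w_v$ from $2$ to $1$ reduces the total score by $n_2(v)-n_0(v)\le\sigma_v/2$. Lowering it from $1$ to $0$ reduces the score by $2n_2(v)+n_1(v)-n_0(v)=\sigma_v$. If all weights reached $0$, the score would fall from $|E|$ to $0$. But the total reduction would be strictly less than $\frac32\sum_v(d+d_v)/6=|E|$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:dense}: }
Take $w$ from Lemma~\ref{lem:weights}. Put $\eta=1/24$ and $\phi(A)=\exp(-\eta\sum_{v\in A}w_v)$. The total weight is at least $d/6$, so $\phi(V)\le e^{-d/144}$.

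Given a state $A$, let $A'$ be the set of its defectors with positive weight, and let $i=|A'|$. An edge with no end in $A'$ cannot increase $\phi$. For $v\in A'$ and $u\sim v$, we bound the relative change in $\phi$ when $uv$ plays, using $e^x\le1+x+x^2$ for $|x|\le1$.
\begin{itemize}
\item If $w_u>0$ and $u\notin A$, the change is at most $-\eta w_u+4\eta^2$.
\item If $w_u=0$, it is at most $\eta w_v+4\eta^2$.
\item If $u\in A'$, it is at most $4\eta+16\eta^2$. We charge half to $v$, and this is at most $-\eta w_u+5\eta$.
\end{itemize}
So the generator $Q$ satisfies
\[
\frac{Q\phi(A)}{\phi(A)}\ \le\ \eta\sum_{v\in A'}(-\sigma_v+4\eta d_v+5i)\ \le\ \eta i\Bigl(5i-\frac d6\Bigr).
\]
This is at most $0$ when $i\le d/30$. For larger $i$, we have $Q\phi(A)\le i^2e^{-i/24}\le C_2e^{-d/1440}$, where $C_2=\max_ii^2e^{-i/48}$. Since $\phi(\emptyset)=1$, it follows that, at any time $\theta$,
\[
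\Pr(X^V_\theta=\emptyset)\ \le\ \E[\phi(X^V_\theta)]\ \le\ e^{-d/144}+C_2\,\theta\,e^{-d/1440}.
\]
Take $\theta=2t/|E|\le4t/n$. The number of plays by time $\theta$ is Poisson with mean $2t$, independently of the sequence of edges and coins. So $\Pr(T_V\le t)\le2\Pr(X^V_\theta=\emptyset)$, and the theorem follows.
\hfill$\square$

\section{Conclusions and open problems}\label{s:conc}

We have shown how far the results of~\cite{DM} can be improved by changing the graph. For large $p$, the $O(n\log n)$ bound can be kept at any constant average degree, and polynomial convergence can be kept up to logarithmic average degree but no further. Below an absolute value of $p$, no connected graph helps: from all-defect, every one of them needs expected time at least $(c/p)^n$.

Let $p^*$ be the infimum of the values of $p$ for which some infinite family of connected graphs converges from all-defect in polynomial time. Theorem~\ref{thm:slow} and~\cite{DM} give $0<p^*\le0.870$. Our lower bound is minute, and it would be interesting to find a realistic one, or to decide whether the cycle attains $p^*$. We also leave open whether the dependence on $d$ can be removed from the upper bound in Theorem~\ref{thm:slow}.

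\end{document}
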